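# Skewed Distribution Estimation under Local Privacy: Decoding RAPPOR beyond Its Bit Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPPOR is usually decoded by counting how often each bit is set, and with that decoder it performs poorly at low privacy. This paper asks what the counts discard. We show that the standard decoder pays the arithmetic mean of the probability mass that collides with a symbol in a report, whereas the best decoder pays only the harmonic mean. On a class of skewed distributions that we characterize exactly, unmodified RAPPOR is therefore asymptotically optimal at low privacy, for all symbols at once and with the best possible constant. The same harmonic mean gives the exact leading constant of the best non-interactive mechanism on a large alphabet, for every distribution shape and privacy level. This constant is up to four times smaller than the minimax one.

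## 1. Introduction

A provider that collects a categorical statistic with RAPPOR (Erlingsson et al., 2014) receives a noisy bit vector from each user. It adds these vectors and works from the totals. Truncation, renormalization and projection onto the simplex all take place after this addition.

Kairouz, Bonawitz and Ramage (2016), hereafter KBR, showed that the resulting estimator is order optimal at high privacy but strictly suboptimal at low privacy. Its variance on a rare symbol is about $e^{-\varepsilon/2}/n$, where order $e^{-\varepsilon}/n$ is possible. Their simulations also showed that the best decoder depends on how skewed the distribution is.

Every RAPPOR decoder in that study is a function of the totals, and Proposition 7 of its supplement states that the maximum likelihood estimator is one too. That derivation treats the bits of a report as independent. They are independent given the user's symbol, but they become dependent once the symbol is drawn at random. This matters: a bit set for a rare symbol is weak evidence if a popular symbol's bit is also set, and strong evidence otherwise.

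**Decoding full reports.** How much of RAPPOR's weakness is due to the mechanism, and how much to the addition? On flat distributions the mechanism is responsible. On sufficiently skewed ones, the entire loss comes from the addition. The analysis extends to hashed randomized response (O-RR) and leads to the optimal mechanism for each shape.

**The contributions** of this paper are as follows.

1. We construct unbiased decoders that weight each report by the mass colliding in it. Their variance is a harmonic mean, which for RAPPOR is best possible as $\varepsilon\to\infty$ (Section 3).
2. We give a necessary and sufficient condition for RAPPOR to estimate every symbol as well as a mechanism devoted to that symbol alone. A linear-time decoder attains this accuracy, and every decoder of the totals loses a factor of order $e^{\varepsilon/2}$ (Section 4).
3. For every shape, we determine the optimal $\ell_1$ and $\ell_2^2$ risks over all mechanisms, up to a factor $1+O(e^\varepsilon/k)$ on $k$ symbols (Section 5.1).
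4. We find the sharp frequency threshold for discovering a new symbol among a very large number of candidates (Section 5.2).
5. We give one mechanism that is within $3/2$ of the optimal constant for all shapes. None can do better than $4/3$ at low privacy (Section 5.3).

**Related work.** Wang et al. (2017) optimized unary encoding and local hashing for count-based decoding, obtaining variance $4e^\varepsilon/(n(e^\varepsilon-1)^2)$ on rare symbols. Ye and Barg (2019) determined the exact asymptotic minimax risk, which has the same constant on large alphabets; see also Pan (2026). Our lower bound extends their Fisher information argument from the uniform distribution to all shapes, using the staircase decomposition of Kairouz et al. (2014). Canonne and Gentle (2025) sharpened the $\ell_\infty$ analysis of count-based RAPPOR.

The closest earlier work is by Lopuhaä-Zwakenberg et al. (2020), who note that frequency oracles can discard information and report experimental gains from maximizing the full likelihood. ElSalamouny and Palamidessi (2026) prove that likelihood maximization is consistent for RAPPOR, and find it comparable to the standard estimator in their experiments. We know of no earlier result that determines the size of the gain.

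Several ideas come from elsewhere. Ting (2018) uses the distribution of collision noise to decode count-min sketches. Our screening rule resembles the "definite defectives" rule of group testing (Aldridge et al., 2014). Competing with a designer who knows the shape but not the labels follows Orlitsky and Suresh (2015). Chen et al. (2021) obtain distribution-dependent rates under communication constraints, using interaction.

## 2. Preliminaries

### 2.1 Local privacy and unary encodings

Each of $n$ users draws a symbol independently from a distribution $p$ on $[k]$, $k\ge2$, and reports the output of a mechanism $Q$ with finitely many outputs. The mechanism is $\varepsilon$-locally private if $Q(y|x)\le e^\varepsilon Q(y|x')$ for all $x,x',y$. Throughout, $\varepsilon>0$ and
$$a=e^{\varepsilon/2},\qquad \delta=\frac1{e^\varepsilon-1}.$$

For $0<q<1$, let $\xi=(\xi_1,\dots,\xi_k)$ have independent Bernoulli($q$) coordinates, and let $\nu$ be its law. The *unary encoding* $U_q$ is the $\varepsilon$-locally private mechanism
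$$U_q(y|x)=\nu(y)\,\frac{\delta+y_x}{\delta+q},\qquad y\in\{0,1\}^k .$$
Given $x$, the bits are independent. Bit $x$ has mean $q+1/\kappa$ and the others have mean $q$, where
$$\kappa=\kappa_q=\frac{\delta+q}{q(1-q)} .$$
Under $p$, a report has law
$$(pU_q)(y)=\nu(y)\,\frac{\delta+\sum_l p_ly_l}{\delta+q}.\tag{1}$$

**$k$-RAPPOR.** This is the case $q=1/(a+1)$. Here $\kappa=(a+1)/(a-1)$, $\delta+q=a\delta$ and $\delta/\kappa=q^2$.

**O-RR.** Suppose each user draws an independent, fully random hash function with $b$ buckets and applies $b$-ary randomized response to the hashed symbol. Set $y_l=1$ if $l$ hashes to the reported bucket. This vector is sufficient and has law $U_{1/b}(\cdot|x)$. Our results for $U_q$ thus cover O-RR with one cohort per user, and $[k]$ may be a candidate list chosen after collection.

### 2.2 Efficient variance

For $u\in\mathbb R^k$ with zero sum, the Fisher information in direction $u$ is $I_p(u)=\sum_y (uQ)(y)^2/(pQ)(y)$. The *efficient variance* of symbol $j$ is
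$$v_j(Q,p)=\sup_{u:\ \sum_l u_l=0,\ u_j\ne0}\frac{u_j^2}{I_p(u)} .$$
By the Cramér–Rao inequality, every unbiased estimator of $p_j$ has variance at least $v_j/n$. If $p$ has full support and $Q$ has rank $k$, the local asymptotic minimax risks at $p$, over all estimators, are $R_2/n$ for the $\ell_2^2$ loss and $R_1/\sqrt n$ for the $\ell_1$ loss (van der Vaart, 1998, Chapter 8). Here
$$R_2(Q,p)=\sum_jv_j,\qquad R_1(Q,p)=\sum_j\sqrt{2v_j/\pi}.$$

Our benchmark is the mechanism of Warner (1965), with the whole budget spent on the question "is your symbol $j$?". Its variance is
$$v_j^{\rm W}=(\delta+p_j)(1+\delta-p_j)=p_j(1-p_j)+\frac{e^\varepsilon}{(e^\varepsilon-1)^2}.$$

**Proposition 1.** *Every $\varepsilon$-locally private $Q$ satisfies $v_j(Q,p)\ge v_j^{\rm W}$.*

**Proof.** This is a known consequence of the optimality of Warner's mechanism on binary alphabets. Supplementary Section A gives a direct argument. ∎

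## 3. Decoding Full Reports

### 3.1 Weighted decoders

Fix a symbol $j$. Let $\omega(y)\ge0$ be a weight that does not depend on $y_j$ and is not identically zero. The *weighted decoder* averages
$$g_j(y)=\kappa\,(y_j-q)\,\frac{\omega(y)}{\mathbb E\,\omega(\xi)}$$
over the reports. Its accuracy is governed by
$$D_j=\delta+(1-q)p_j+\sum_{l\ne j}p_l\xi_l,$$
whose last term is the mass of the other symbols that have their bits set.

**Proposition 2.** *Under $U_q$, every weighted decoder is unbiased, and*
$$\operatorname{Var}_p\, g_j(Y)=\kappa\,\frac{\mathbb E[D_j\,\omega(\xi)^2]}{(\mathbb E\,\omega(\xi))^2}-p_j^2 .\tag{2}$$

**Proof.** See Supplementary Section A. ∎

**Empirical decoder.** Taking $\omega=1$ gives the usual estimator, with variance $\kappa\,\mathbb ED_j-p_j^2$. For $k$-RAPPOR this equals $p_j(1-p_j)+V_0$, where $V_0=a/(a-1)^2$.

**Screening decoder.** Given a set $A$ of popular symbols, discard every report in which a bit of $A\setminus\{j\}$ is set. By (2), the variance is
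$$\kappa\,(1-q)^{-|A\setminus\{j\}|}\Big(\delta+(1-q)p_j+q\sum_{l\notin A,\ l\neq j}p_l\Big)-p_j^2 .\tag{3}$$

### 3.2 The harmonic mean

Write $\operatorname{Har}(Z)=1/\mathbb E[1/Z]$ and $H_j=\operatorname{Har}(D_j)$. The weight $\omega=1/D_j$ turns (2) into $\kappa H_j-p_j^2$.

**Theorem 3.** *For all $k,\varepsilon,q,p$ and $j$,*
$$(1-e^{-\varepsilon})\,H_j\ \le\ v_j(U_q,p)+p_j^2\ \le\ \kappa H_j .$$
*For $k$-RAPPOR, the ratio of the two bounds is $(1-e^{-\varepsilon/2})^2$.*

**Proof.** See Supplementary Section B. ∎

The optimal weight involves $p$, but a pilot estimate can replace it without causing bias. The *harmonic decoder* computes the empirical estimate from the first $m$ reports and projects it onto the simplex, as KBR do. Call the result $\tilde p$. It then decodes the other $n-m$ reports with $\omega=1/\tilde D_j$, where $\tilde D_j$ is $D_j$ with $\tilde p$ in place of $p$. Its normalizer is a one-dimensional integral, because
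$$\mathbb E\frac1{c+\sum_lp_l\xi_l}=\int_0^\infty e^{-tc}\prod_l\big(1-q+qe^{-tp_l}\big)\,dt .\tag{4}$$

**Proposition 4.** *Given $\tilde p$, each term averaged by the harmonic decoder has mean $p_j$, absolute value at most $\kappa e^\varepsilon$, and second moment at most $\kappa H_j(1+e^{5\varepsilon}\|\tilde p-p\|_2^2)$. Moreover, $\mathbb E\|\tilde p-p\|_2^2\le\kappa\sqrt{2\ln(2k)/m}$.*

**Proof.** See Supplementary Section C. ∎

The pilot size thus grows only logarithmically with $k$. The dependence on $\varepsilon$ is crude, and Theorem 7 improves it for $k$-RAPPOR on skewed data.

**The noise floor.** Define
$$W=\sum_lp_l\xi_l,\qquad H(q)=\operatorname{Har}(\delta+W),\qquad F_q(p)=\kappa_qH(q).$$
Since $|D_j-(\delta+W)|\le p_j\le(\delta+W)p_j/\delta$, we have
$$(1-p_j/\delta)H(q)\le H_j\le(1+p_j/\delta)H(q).\tag{5}$$
So $F_q(p)$ is the variance that harmonic weights achieve on a symbol of negligible probability. We call it the *noise floor*. The next bounds control it by a soft count of the popular symbols.

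**Proposition 5.** *Let $c>0$, let $p_l\ge0$ be finitely many numbers, and put $\Theta=\sum_lp_l/(c+p_l)$. Then*
$$c\,(1+q\Theta/2)\ \le\ \operatorname{Har}\Big(c+\sum_lp_l\xi_l\Big)\ \le\ c\,(1-q)^{-\Theta}.$$

**Proof.** See Supplementary Section D. ∎

## 4. $k$-RAPPOR at Low Privacy

In this section $q=1/(a+1)$. We measure skew by the *effective support size*
$$N=\sum_l\frac{p_l}{\delta+p_l}.$$
It is at most the size of the support, and it lies within a factor of two of $\sum_l\min(1,p_l/\delta)$.

### 4.1 Optimality

**Theorem 6.** *Let $\varepsilon\to\infty$, with $k$ and $p$ allowed to vary and $\max_jp_j$ bounded away from $1$. If $N=o(e^{\varepsilon/2})$, then*
$$\max_j\ \frac{v_j(k\text{-RAPPOR},\,p)}{v_j^{\rm W}}\longrightarrow1 .$$
*The converse holds whenever $\min_jp_j=O(e^{-\varepsilon})$, in particular whenever $\varepsilon\le\ln k$.*

**Proof sketch.** About $qN$ popular symbols have their bits set by noise. When $qN\to0$, such collisions are rare. They can dominate the arithmetic mean of $D_j$, but they hardly affect its harmonic mean. The full proof is in Supplementary Section D.

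By Proposition 1, no mechanism has a smaller leading variance on any symbol, even if it is designed for that symbol with knowledge of $p$.

A simple decoder attains this accuracy at a moderate sample size. Take $m=\lceil4(a+1)^3\ln(8ke^\varepsilon)\rceil$ pilot reports. Let $A$ consist of the symbols whose bit is set in more than a fraction $q+2q^2$ of them, and replace $A$ by $\emptyset$ if $|A|>2a$. Apply the screening decoder to the remaining reports.

**Theorem 7.** *This decoder is unbiased and runs in time $O(nk)$. If $a\ge2$, $N\le a$ and $n>m$, then for every $j$,*
$$(n-m)\operatorname{Var}(\hat p_j)\le\frac{a+1}{a-1}\Big(e^{4N/a}+\frac1a\Big)(\delta+p_j)-p_j^2 .$$

**Proof.** See Supplementary Section E. ∎

Under the hypotheses of Theorem 6, Warner's variance is therefore reached as soon as $n\gg e^{3\varepsilon/2}\ln(ke^\varepsilon)$.

### 4.2 The cost of aggregation

Let $T_j$ be the number of reports with bit $j$ set. No processing of these totals recovers the gain.

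**Proposition 8.** *Let $n\ge2$, and obtain $p'$ from $p$ by moving mass $\Delta=\frac14\sqrt{V_0/n}$ from some symbol $l$ to $j$. Any decoder that sees only $(T_1,\dots,T_k)$ has mean squared error at least $V_0/(128n)$ on symbol $j$, under $p$ or under $p'$.*

**Proof.** See Supplementary Section F. ∎

Observe that $V_0\ge e^{-\varepsilon/2}$, and that the effective support sizes of $p$ and $p'$ differ by at most one. On rare symbols of a skewed distribution, keeping only the totals thus multiplies the error by order $e^{\varepsilon/2}$ for large $n$.

### 4.3 Theoretical analysis

**Performance on Zipf distributions.** Every exponent above $1$ gives a gain that is exponential in $\varepsilon$.

**Proposition 9.** *Fix $\beta>1$, let $p_l\propto l^{-\beta}$ on $k\ge e^\varepsilon$ symbols, and let $\varepsilon\to\infty$. The noise floor of $k$-RAPPOR is*
$$F_q(p)=\begin{cases}(1+o(1))\,\dfrac{\Gamma(1-1/\beta)^\beta}{\zeta(\beta)\,\Gamma(1+\beta)}\,e^{-\beta\varepsilon/2},&1<\beta<2,\\[2mm] \Theta(e^{-\varepsilon}),&\beta=2,\\[1mm] (1+o(1))\,e^{-\varepsilon},&\beta>2.\end{cases}$$

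**Proof.** See Supplementary Section G. ∎

**Performance on flat distributions.** Suppose $\varepsilon=\ln k$ and all $p_l$ are of order $1/k$. This includes the truncated geometric distribution with mean parameter $k/5$ on which KBR focus. Theorem 3 and Proposition 5 show that $v_j$ is of order $k^{-1/2}$. Here their finding of suboptimality holds for every decoder.

**Comparison with $k$-RR.** The matrix of $k$-ary randomized response is square and invertible, so its empirical estimator is already efficient, with $v_j=(\delta+p_j)(1-p_j+(k-1)\delta)$. At $\varepsilon=\ln k$ this is at least $2v_j^{\rm W}/(1+\delta)$. Under the hypotheses of Theorem 6, the known ranking is reversed: RAPPOR has asymptotically at most half the variance of $k$-RR on every symbol.

The table evaluates the exact formulas at $\varepsilon=8$ and $k=2981\approx e^8$. The distribution is supported on ten symbols, and $j$ is any other symbol.

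| Mechanism and decoder | $10^4\,n\operatorname{Var}(\hat p_j)$ |
|---|---|
| $k$-RAPPOR, empirical | 190 |
| Optimized unary encoding or hashing, empirical | 13.4 |
| $k$-RR, empirical | 6.7 |
| $k$-RAPPOR, screening the ten symbols | 4.2 |
| Warner's mechanism, devoted to $j$ | 3.4 |

## 5. Large and Open Alphabets

We now allow any mechanism and any $\varepsilon$. The relevant quantity is the lowest noise floor,
$$F^*(p)=\min_{0<q<1}\ \frac{\delta+q}{q(1-q)}\ \operatorname{Har}\Big(\delta+\sum_lp_l\xi_l\Big).$$
Since $\delta\le H(q)\le\delta+q$ and $\kappa_q\to\infty$ at both endpoints, the minimum is attained in a compact subinterval that depends only on $\varepsilon$. The same bounds, with $q=1/(e^\varepsilon+1)$ for the upper one, give
$$\frac{e^\varepsilon}{(e^\varepsilon-1)^2}\le F^*(p)\le\frac{4e^\varepsilon}{(e^\varepsilon-1)^2}.$$

### 5.1 The optimal risk for each shape

The designer of an open-alphabet mechanism does not know which symbols will be popular. Write $p^\sigma$ for $p$ relabeled by a permutation $\sigma$, and define
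$$R_r^*(p)=\inf_Q\max_\sigma R_r(Q,p^\sigma),\qquad r=1,2,$$
where $Q$ ranges over all $\varepsilon$-locally private mechanisms.

**Theorem 10.** *For all $k$, $\varepsilon$ and $p$,*
$$\frac{(k-1)^2}{k}\,F^*(p)\le R_2^*(p)\le(k+e^\varepsilon-1)\,F^*(p),$$
$$(k-1)\sqrt{\frac{2F^*(p)}\pi}\le R_1^*(p)\le\sqrt{k(k+e^\varepsilon-1)}\,\sqrt{\frac{2F^*(p)}\pi}.$$
*For $q\le1/2$, the same bounds hold for $R_r(U_q,p)$ with $F_q$ in place of $F^*$.*

**Proof sketch.** Any mechanism can be refined so that each output favors a subset of the alphabet. After a random relabeling, this is a uniform subset of some density $q$. Sampling without replacement can only raise the harmonic mean of the colliding mass, so such an output is no more informative than a report from $U_q$. The full proof is in Supplementary Section H.

When $e^\varepsilon=o(k)$, some unary encoding is therefore optimal for each shape, including the constant.

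**Bounded entropy.** The minimax factor $4$ disappears under a mild condition. If $p$ has Shannon entropy $h$ and $\delta\le1/e$, then
$$\delta N\le\sum_l\min(\delta,p_l)\le2\delta+\frac{h}{\ln(1/\delta)}.$$
This holds because $\min(\delta,x)\ln(1/\delta)\le x\ln(1/x)$ for $x\le1/e$, and at most two probabilities exceed $1/e$. Proposition 5 gives $F_q\le\delta(1+\delta/q)(1-q)^{-N-1}$. Hence the single choice $q=\sqrt\varepsilon\,\delta$ has $F_q=(1+o(1))e^{-\varepsilon}$ as $\varepsilon\to\infty$, uniformly over all distributions of bounded entropy.

### 5.2 Discovering a new symbol

The noise floor remains the right constant when candidates far outnumber users and decoders may be biased.

Let the data come from $(1-\Delta)p^\sigma+\Delta e_j$, where $e_j$ is the point mass at a new symbol $j$ outside the support of the background $p^\sigma$. A protocol *succeeds* if it outputs a list that contains $j$ and contains no symbol of probability zero. It is *reliable* if its success probability tends to one uniformly in $\sigma$ and $j$. A non-interactive protocol may use shared randomness, assign different mechanisms to different users, and depend on $p$ and $\Delta$.

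**Theorem 11.** *Fix $\varepsilon$ and $\gamma>0$. Let $k\to\infty$ with $\ln k=o(n)$, and let $p=p^{(k)}$ have support of size $o(k)$. Put*
$$\Delta=\gamma\sqrt{2F^*(p)\ln k/n}.$$
*If $\gamma>1$, a unary encoding with the harmonic decoder and a threshold is reliable. If $\gamma<1$, no non-interactive $\varepsilon$-locally private protocol is reliable.*

*If the mechanism is fixed to be $U_q$ with $q\le1/2$, the same statements hold with $F_q$ in place of $F^*$.*

**Proof.** See Supplementary Section I. ∎

The order $\sqrt{\ln k/n}$ is familiar from Bassily and Smith (2015). Theorem 11 supplies the constant and its dependence on the background.

### 5.3 One mechanism for all shapes

The best $q$ depends on the shape, but a fixed choice loses little.

**Proposition 12.** *Let $q_0=2/(e^\varepsilon+3)$. Then $F_{q_0}(p)\le\frac32F^*(p)$ for all $\varepsilon$ and $p$. Conversely, if $\varepsilon\to\infty$ and $e^\varepsilon=o(k)$, then for every $\varepsilon$-locally private $Q$ there is a $p$ with*
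$$\max_\sigma R_2(Q,p^\sigma)\ge(\tfrac43-o(1))\,R_2^*(p).$$

**Proof.** See Supplementary Section J. ∎

For O-RR at low privacy, this means using about half of the customary $e^\varepsilon+1$ buckets.

## 6. Conclusion

RAPPOR's weakness at low privacy has two sources. On flat distributions its reports carry too little information. On sufficiently skewed distributions they carry as much about each symbol as any private report can, and the information is lost when they are summed. A provider who has kept the reports can recover it with no change to the clients or to their privacy guarantee.

Several questions remain. The best uniform factor in Proposition 12 is determined only to lie between $4/3$ and $3/2$. The lower bounds of Section 5 do not cover interactive protocols. Our treatment of O-RR also assumes one cohort per user, and it would be useful to know how few cohorts preserve the harmonic mean.

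---

# Supplementary Material

## A. Proofs of Propositions 1 and 2

**Proposition 1.** Write $p=p_je_j+(1-p_j)r$, where $r$ is a distribution on the other symbols, and take $u=e_j-r$. The score $Z=(uQ)(Y)/(pQ)(Y)$ has mean zero. It is an increasing function of $Q(Y|j)/(rQ)(Y)\in[e^{-\varepsilon},e^\varepsilon]$, so it lies in $[-z_-,z_+]$, where
$$z_-=\frac1{1+\delta-p_j},\qquad z_+=\frac1{\delta+p_j}.$$
From $\mathbb E[(Z+z_-)(z_+-Z)]\ge0$ we get $I_p(u)=\mathbb EZ^2\le z_-z_+=1/v_j^{\rm W}$. Since $u_j=1$, the claim follows. ∎

**Proposition 2.** Given $X=x$, the bit $Y_j$ is independent of $\omega(Y)$. If $x\ne j$, then $Y_j-q$ has mean zero. If $x=j$, it has mean $1/\kappa$, and the other bits are distributed as under $\nu$. Hence $\mathbb E[g_j(Y)\mid X=x]=\mathbf 1\{x=j\}$.

We have $\mathbb E(\xi_j-q)^2=q(1-q)$ and $\mathbb E[\xi_j(\xi_j-q)^2]=q(1-q)^2$. By (1),
$$\mathbb E_p\,g_j^2=\frac{\kappa^2}{\delta+q}\cdot\frac{\mathbb E[(\delta+\sum_lp_l\xi_l)(\xi_j-q)^2\omega^2]}{(\mathbb E\omega)^2}=\frac{\kappa^2q(1-q)}{\delta+q}\cdot\frac{\mathbb E[D_j\omega^2]}{(\mathbb E\omega)^2}.$$
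The last prefactor equals $\kappa$, which gives (2). ∎

## B. Proof of Theorem 3

The upper bound follows from Proposition 2 with $\omega=1/D_j$ and the Cramér–Rao inequality for one report.

For the lower bound, let $W_j=\sum_{l\ne j}p_lY_l$ and
$$M=\sum_y\frac{U_q(y|j)^2}{(pU_q)(y)}=\mathbb E\Big[\frac{\delta+Y_j}{\delta+p_jY_j+W_j}\ \Big|\ X=j\Big].$$
For either value of $Y_j$, the fraction is at most $(1+\delta)/(\delta+p_j+W_j)$. For $Y_j=0$, this amounts to $\delta p_j\le\delta+W_j$. Given $X=j$, the other bits are independent Bernoulli($q$), so $M\le(1+\delta)/H_j$.

Suppose $p_j<1$ and take $u=e_j-p$. Then $I_p(u)=M-1>0$, and by Cauchy–Schwarz,
$$v_j+p_j^2\ge\frac{(1-p_j)^2}{M-1}+\frac{p_j^2}{1}\ge\frac1M .$$
If $p_j=1$, then $M=1$ and $v_j+p_j^2\ge1/M$ is immediate. Since $1/(1+\delta)=1-e^{-\varepsilon}$, the lower bound follows. For $k$-RAPPOR, $\kappa(1+\delta)=a^2/(a-1)^2$. ∎

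## C. Proof of Proposition 4

Condition on $\tilde p$ and drop the index $j$ from $D_j$, $\tilde D_j$ and $H_j$. The mean is $p_j$ by Proposition 2. Both $D$ and $\tilde D$ lie in $[\delta,1+\delta]$, and $(1+\delta)/\delta=e^\varepsilon$. This gives $|g_j|\le\kappa e^\varepsilon$.

Let $\mu$ be the probability measure with density $H/D\le e^\varepsilon$ with respect to $\nu$, and put $Z=D/\tilde D\ge e^{-\varepsilon}$. Then
$$\frac{\mathbb E[D/\tilde D^2]}{(\mathbb E[1/\tilde D])^2}=H\,\frac{\mathbb E_\mu Z^2}{(\mathbb E_\mu Z)^2}\le H\big(1+e^{2\varepsilon}\,\mathbb E_\mu(Z-1)^2\big).$$
Since $|Z-1|\le|D-\tilde D|/\delta\le e^\varepsilon|D-\tilde D|$, we have $\mathbb E_\mu(Z-1)^2\le e^{3\varepsilon}\,\mathbb E(D-\tilde D)^2$. The vector $d=p-\tilde p$ sums to zero, so $D-\tilde D$ has mean $(1-2q)d_j$ and
$$\mathbb E(D-\tilde D)^2=(1-2q)^2d_j^2+q(1-q)\sum_{l\ne j}d_l^2\le\|d\|_2^2 .$$
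Together with (2), this proves the bound on the second moment.

Let $\bar p$ be the empirical estimate before projection. The variational inequality for Euclidean projection gives
$$\|\tilde p-p\|_2^2\le\langle\bar p-p,\ \tilde p-p\rangle\le2\|\bar p-p\|_\infty .$$
By Hoeffding's lemma, each coordinate of $\bar p-p$ is sub-Gaussian with variance proxy $\kappa^2/(4m)$. Hence $\mathbb E\|\bar p-p\|_\infty\le\kappa\sqrt{\ln(2k)/(2m)}$. ∎

## D. Proofs of Proposition 5 and Theorem 6

**Proposition 5.** Put $x_l=p_l/c$, $\theta_l=x_l/(1+x_l)$ and $Z=\sum_lx_l\xi_l$. Since $1+Z\le\prod_l(1+x_l\xi_l)$, Bernoulli's inequality gives
$$\mathbb E\frac1{1+Z}\ge\prod_l(1-q\theta_l)\ge(1-q)^\Theta.$$

For the other direction, note that $1-e^{-tx_l}\ge tx_l/(1+tx_l)\ge\theta_l\min(t,1)$. With $z=q\Theta$, formula (4) gives
$$\mathbb E\frac1{1+Z}\le\int_0^\infty e^{-t-z\min(t,1)}\,dt=\frac{1+ze^{-1-z}}{1+z}\le\frac1{1+z/2}.$$
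The last step uses $(1+z/2)e^{-1-z}\le1/2$. ∎

**Theorem 6.** Let $c_j=\delta+(1-q)p_j$, and apply Proposition 5 with $c=c_j$ to the symbols $l\ne j$. Since $\delta\le c_j\le\delta+p_j$ and $(1-q)^{-1}=1+1/a$, Theorem 3 gives
$$v_j\le\kappa e^{N/a}(\delta+p_j)-p_j^2 .$$
We also have $v_j^{\rm W}\ge\delta+p_j-p_j^2\ge(1-p_j)(\delta+p_j)$. Together with Proposition 1, this yields
$$1\le\frac{v_j}{v_j^{\rm W}}\le1+\frac{\kappa e^{N/a}-1}{1-p_j}.$$
If $N=o(a)$, the right side tends to $1$ uniformly in $j$.

Conversely, take $j$ with $p_j\le C\delta$. Then $c_j\le(1+C)\delta$, so $\sum_{l\neq j}p_l/(c_j+p_l)\ge(N-1)/(1+C)$. Theorem 3 and Proposition 5 give
$$v_j\ge(1-e^{-\varepsilon})\,c_j\Big(1+\frac{q(N-1)}{2(1+C)}\Big)-p_j^2 .$$
Here $c_j/v_j^{\rm W}\to1$ and $p_j^2/v_j^{\rm W}\to0$. Thus $v_j/v_j^{\rm W}\to1$ forces $qN\to0$. ∎

## E. Proof of Theorem 7

Given the pilot, the decoder is unbiased by Proposition 2. Its variance is therefore the expectation of (3), divided by $n-m$. All $k$ weights of a report are determined by which bits of $A$ are set, so each report takes time $O(k)$.

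Bit $l$ is set with probability $q+q^2p_l/\delta$. For $B\sim\text{Binomial}(m,\mu)$, the Chernoff bounds state that
$$\mathbb P(B/m\ge\mu+t)\le e^{-mt^2/(2(\mu+t))},\qquad\mathbb P(B/m\le\mu-t)\le e^{-mt^2/(2\mu)}.$$
Apply them with $t=q^2$, taking $\mu=q+q^2$ in the first and $\mu=q+3q^2$ in the second. As $q\le1/3$, both bounds are at most $e^{-mq^3/4}$.

By stochastic monotonicity and a union bound, the following holds with probability at least $1-1/(8a^2)$: every selected symbol has $p_l>\delta$, and every other symbol has $p_l<3\delta$.

Work on this event and put $\theta_l=p_l/(\delta+p_l)$. A selected symbol has $1\le2\theta_l$, so at most $2N\le2a$ symbols are selected and $A$ is not replaced. Any other symbol has $p_l/\delta\le4\theta_l$. Since $q\le1/a$, the first term of (3) is at most
$$\kappa(\delta+p_j)\exp\Big(\frac{|A|+\sum_{l\notin A}p_l/\delta}{a}\Big)\le\kappa(\delta+p_j)\,e^{4N/a}.$$

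Off this event we still have $|A|\le2a$. Using $\delta+q=a\delta$, the same term is at most $\kappa e^2a(\delta+p_j)$. Its contribution to the expectation is at most $\kappa(\delta+p_j)/a$. ∎

## F. Proof of Proposition 8

Given all the inputs, the totals $T_1,\dots,T_k$ are independent. Change one input from $l$ to $j$. Then $T_j$ changes from $Z+\text{Bernoulli}(q)$ to $Z+\text{Bernoulli}(1-q)$, where $Z$ is a sum of $n-1$ independent bits, each of variance $q(1-q)$.

The law of $Z$ is log-concave, hence unimodal. The two laws of $T_j$ are therefore at total variation distance
$$(1-2q)\,\mathrm{TV}(Z,Z+1)=(1-2q)\max_t\mathbb P(Z=t).$$
By Fourier inversion and the bound $|\sin(\theta/2)|\ge|\theta|/\pi$ on $[-\pi,\pi]$,
$$\max_t\mathbb P(Z=t)\le\frac1{2\pi}\int_{\mathbb R}e^{-2(n-1)q(1-q)\theta^2/\pi^2}d\theta=\sqrt{\frac{\pi}{8(n-1)q(1-q)}}\le\frac1{\sqrt{nq(1-q)}} .$$
The same bound applies to $T_l$. Since $V_0=q(1-q)/(1-2q)^2$, one changed input moves the law of the totals by at most $2/\sqrt{nV_0}$.

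Couple the samples from $p$ and $p'$ so that $n\Delta$ inputs change in expectation. The laws of the totals are then within $2n\Delta/\sqrt{nV_0}=1/2$. For any real $z$ we have $(z-p_j)^2+(z-p'_j)^2\ge\Delta^2/2$. The two mean squared errors thus sum to at least $\Delta^2/4$, and the larger is at least $\Delta^2/8=V_0/(128n)$. ∎

## G. Proof of Proposition 9

Write $p_l=c_kl^{-\beta}$, where $c_k$ decreases to $c=1/\zeta(\beta)$. We have $N\le\sum_l\min(1,e^\varepsilon l^{-\beta})=O(e^{\varepsilon/\beta})$. Proposition 5 gives $\delta\le H(q)\le\delta e^{N/a}$, and $\kappa\to1$. This settles $\beta\ge2$.

Let $\beta<2$, and put $\varphi_s(x)=1-e^{-sc_kx^{-\beta}}$. Substituting $t=sq^{-\beta}$ in (4) gives
$$\frac{q^\beta}{H(q)}=\int_0^\infty e^{-s\delta q^{-\beta}}\prod_{l\le k}\big(1-q\,\varphi_s(ql)\big)\,ds .$$
The function $\varphi_s$ is decreasing and at most $1$, so $q\sum_{l\le k}\varphi_s(ql)$ is within $q$ of $\int_0^{qk}\varphi_s$. We have $qk\ge a/2\to\infty$ and $\delta q^{-\beta}\to0$. The integrand therefore converges pointwise to $\exp(-\Gamma(1-1/\beta)(cs)^{1/\beta})$.

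Since $\varphi_s(x)\ge1/2$ for $x\le(cs)^{1/\beta}$, the product is at most $\exp(1-\frac12\min\{qk,(cs)^{1/\beta}\})$. The range $(cs)^{1/\beta}>qk$ contributes at most $e^{1-qk/2}q^\beta/\delta\to0$. On the remaining range dominated convergence applies, so
$$\frac{q^\beta}{H(q)}\to\int_0^\infty e^{-\Gamma(1-1/\beta)(cs)^{1/\beta}}ds=\frac{\Gamma(1+\beta)}{c\,\Gamma(1-1/\beta)^\beta}.$$
Finally, $q\sim e^{-\varepsilon/2}$. ∎

## H. Proof of Theorem 10

**Upper bounds.** By Theorem 3 and (5),
$$R_2(U_q,p)\le F_q\sum_j(1+p_j/\delta)=(k+e^\varepsilon-1)F_q.$$
Cauchy–Schwarz gives $R_1\le\sqrt{2kR_2/\pi}$. Both bounds are unchanged by relabeling, and we may choose the best $q$.

**An information bound.** Let $p_{\rm U}$ be the uniform distribution, let $\sigma$ be a uniformly random permutation, and define
$$\bar I(Q,p)=\mathbb E_\sigma\ \frac1k\sum_jI_{p^\sigma}(e_j-p_{\rm U}).$$
We claim that, for every $\varepsilon$-locally private $Q$ and every $q\le1/2$,
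$$\bar I(Q,p)\le\frac1{F^*(p)},\qquad\bar I(U_q,p)\le\frac1{F_q(p)}.\tag{6}$$

By privacy, each nonzero column of $Q$ has the form $b\,(\delta+f(x))$ with $b=\min_xQ(y|x)/\delta$ and $f:[k]\to[0,1]$. Writing $f=\int_0^1\mathbf 1\{f>t\}\,dt$ expresses the column as a nonnegative combination of the vectors $\delta+\mathbf 1_S$, $S\subseteq[k]$. Hence $Q$ is a post-processing of a staircase mechanism
$$Q'(S|x)=b_S\,(\delta+\mathbf 1_S(x)).$$
Put $q_S=|S|/k$ and $\rho_S=b_S(\delta+q_S)$. Averaging the row sums of $Q'$ shows that $\sum_S\rho_S=1$.

Post-processing does not increase Fisher information, and $\sum_j(\mathbf 1_S(j)-q_S)^2=kq_S(1-q_S)$. Therefore
$$\bar I(Q,p)\le\sum_S\rho_S\,\frac{q_S(1-q_S)}{\delta+q_S}\ \mathbb E_\sigma\frac1{\delta+p^\sigma(S)}.\tag{7}$$
The empty and full sets contribute zero. For any other $S$, we have $p^\sigma(S)=\sum_lp_l\eta_l$, where $\eta$ is the indicator vector of a uniformly random set of size $|S|$.

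A uniformly permuted vector is negatively associated. In particular, $\mathbb E\prod_lf_l(\eta_l)\le\prod_l\mathbb Ef_l(\eta_l)$ for nonnegative nonincreasing functions $f_l$ (Joag-Dev and Proschan, 1983). Thus
$$\mathbb E_\sigma\, e^{-tp^\sigma(S)}\le\prod_l\big(1-q_S+q_Se^{-tp_l}\big).$$
Integrating against $e^{-t\delta}$ and using (4) bounds the expectation in (7) by $1/H(q_S)$. So $\bar I(Q,p)\le\sum_S\rho_S/F_{q_S}\le1/F^*$.

For $U_q$, let $\bar\xi$ be the mean of the coordinates of $\xi$. By (1),
$$\bar I(U_q,p)=\frac1{k(\delta+q)}\,\mathbb E\frac{\sum_j(\xi_j-\bar\xi)^2}{\delta+W}\le\frac1{k(\delta+q)}\sum_j\mathbb E\frac{(\xi_j-q)^2}{\delta+W}.$$
When $q\le1/2$, the factor $(\xi_j-q)^2$ is nondecreasing in $\xi_j$, while $1/(\delta+W)$ is nonincreasing in $\xi_j$. Conditioning on the other bits shows that each expectation is at most $q(1-q)/H(q)$. This proves (6).

**Lower bounds.** The direction $e_j-p_{\rm U}$ gives $v_j(Q,p^\sigma)\ge(1-1/k)^2/I_{p^\sigma}(e_j-p_{\rm U})$. Apply Jensen's inequality over $(\sigma,j)$ to $x\mapsto1/x$ and to $x\mapsto1/\sqrt x$. This yields
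$$\mathbb E_\sigma R_2(Q,p^\sigma)\ge\frac{(k-1)^2}{k\,\bar I},\qquad\mathbb E_\sigma R_1(Q,p^\sigma)\ge(k-1)\sqrt{\frac2{\pi\bar I}}.\tag{8}$$
Now use (6). ∎

## I. Proof of Theorem 11

Let $F$ denote $F^*(p)$ or $F_q(p)$, as appropriate. It is bounded above and away from zero, so $\Delta\to0$. All $o(1)$ terms below are uniform in $\sigma$ and $j$. Write $p'=(1-\Delta)p^\sigma+\Delta e_j$.

**The case $\gamma>1$.** Use $U_q$, with the minimizing $q$ if $F=F^*$. In either case $\kappa$ stays bounded. Run the harmonic decoder with $m=\lceil\sqrt{n\ln k}\rceil$, so that $\ln k=o(m)$ and $m=o(n)$. Fix $\gamma'\in(1,\gamma)$, and list the symbols whose estimates exceed $t=\gamma'\sqrt{2F\ln k/n}$.

By Proposition 4 and Markov's inequality, $\|\tilde p-p'\|_2^2=o(1)$ with probability $1-o(1)$. Condition on such a pilot.

Replacing $p^\sigma$ by $p'$ changes $W$ by at most $\Delta$, so $F_q(p')\le(1+\Delta/\delta)F$. For a symbol $l$ with $p'_l=0$, the averaged terms are therefore independent, centered, bounded, and of variance at most $(1+o(1))F$. Since $t\to0$, Bernstein's inequality gives
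$$\mathbb P(\hat p_l>t)\le\exp\Big(-\frac{(n-m)t^2}{2(1+o(1))F}\Big)=k^{-\gamma'^2+o(1)} .$$
By a union bound, with probability $1-o(1)$ no such symbol is listed.

The estimate $\hat p_j$ has mean $\Delta$ and variance $O(1/n)=o((\Delta-t)^2)$. By Chebyshev's inequality, $j$ is listed with probability $1-o(1)$.

**The case $\gamma<1$.** Let $s=o(k)$ be the support size of $p$. Draw $\sigma$ uniformly, and draw the new symbol $J$ uniformly from outside the support of $p^\sigma$. Let $\Omega$ be the shared randomness, which is independent of $(\sigma,J)$ and determines the mechanisms $Q_1,\dots,Q_n$.

Put $p^\circ=(1-\Delta)p^\sigma+\Delta p_{\rm U}$, which does not depend on $J$. The reports are conditionally independent, so their mutual information with $J$ satisfies
$$\mathrm{MI}(J;Y^n\mid\sigma,\Omega)\le\sum_i\mathbb E\ \mathrm{KL}(p'Q_i\,\|\,p^\circ Q_i).$$
By privacy, the likelihood ratio in each divergence is $1+r$ with $|r|\le\Delta/\delta$. Taylor's theorem gives
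$$(1+r)\ln(1+r)-r\le\frac{r^2}{2(1-\Delta/\delta)}.$$
Since $p'-p^\circ=\Delta(e_J-p_{\rm U})$ and $p^\circ Q_i\ge(1-\Delta)p^\sigma Q_i$, it follows that
$$\mathrm{KL}(p'Q_i\,\|\,p^\circ Q_i)\le(1+o(1))\,\frac{\Delta^2}2\,I_{p^\sigma}(e_J-p_{\rm U}),$$
where the information is that of $Q_i$. Averaging over $J$ and $\sigma$ and applying (6) gives
$$\mathrm{MI}(J;Y^n\mid\sigma,\Omega)\le(1+o(1))\,\frac k{k-s}\cdot\frac{n\Delta^2}{2F}=(\gamma^2+o(1))\ln k .$$

A successful list, together with $\sigma$, determines $J$. By Fano's inequality, the average success probability is at most $(\mathrm{MI}+\ln2)/\ln(k-s)\le\gamma^2+o(1)$. The protocol is not reliable. ∎

## J. Proof of Proposition 12

**Upper bound.** We have $q_0=2\delta/(1+4\delta)$. Put
$$L=\frac3{2\kappa_{q_0}}=\frac{3(1+2\delta)}{(3+4\delta)(1+4\delta)}.$$
We must show that $H(q_0)/(\kappa_qH(q))\le L$ for every $q$.

If $q\ge q_0$, then $H(q)\ge H(q_0)$. Also $\kappa_q\ge1+4\delta$, because $q\ge q(1-q)$ and $1\ge4q(1-q)$. Since $1/(1+4\delta)\le L$, this case is done.

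If $q<q_0$, obtain Bernoulli($q_0$) bits from Bernoulli($q$) bits by switching each zero on with probability $r=(q_0-q)/(1-q)$. This increases $W$ by at most $r$ in conditional expectation. With $W$ formed from the Bernoulli($q$) bits, Jensen's inequality gives
$$\frac1{H(q_0)}\ge\mathbb E\frac1{\delta+W+r}\ge\frac1{(1+r/\delta)H(q)}.$$
Setting $x=q/\delta$ and $B=(3+4\delta)/(1+4\delta)$, we obtain
$$\frac{H(q_0)}{\kappa_qH(q)}\le\frac{1+r/\delta}{\kappa_q}=\frac{x\,(B-(1+\delta)x)}{1+x}.$$
This is at most $L$ if $(1+\delta)x^2-(B-L)x+L\ge0$, for which it suffices that $(B-L)^2\le4(1+\delta)L$. After clearing denominators, the condition becomes
$$(3+9\delta+8\delta^2)^2\le3(1+\delta)(1+2\delta)(3+4\delta)(1+4\delta).$$
The right side exceeds the left by $21\delta+81\delta^2+96\delta^3+32\delta^4$.

**Lower bound.** In the notation of Section H, put $z_S=q_S/(\delta+q_S)$ and $z=\sum_S\rho_Sz_S$.

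For a point mass, (7) gives $\bar I\le z/\delta$. Proposition 5, with RAPPOR's value of $q$, gives $F^*\le(1+o(1))\delta$.

For the uniform distribution, $p(S)=q_S$, so (7) and concavity give
$$\bar I\le\frac1\delta\sum_S\rho_Sz_S(1-z_S)\le\frac{z(1-z)}\delta .$$
In this case $F^*\le(4+o(1))\delta$.

By (8) and Theorem 10, the ratios $\max_\sigma R_2(Q,p^\sigma)/R_2^*(p)$ for these two distributions are at least $(1-o(1))/z$ and $(1-o(1))/(4z(1-z))$. The claim follows because $\min\{z,\,4z(1-z)\}\le3/4$ for every $z\in[0,1]$. ∎
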